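# Why the Gap Widens: A Sharp Law of Bias Amplification in Causal Decision Pipelines

Claude

*Autonomous unpublished manuscript*

## Abstract

Rounding a risk score to a binary decision changes the disparity between demographic groups. Plečko and Bareinboim showed how to measure this change along each causal pathway. In their data it often widens the gap, although examples exist in both directions. We prove a general law behind this asymmetry. The causal diagram and the population are arbitrary, and any number of noisy decisions may be automated. Only the weights of the decision mechanisms are random, drawn from a Gaussian ensemble that includes the uniform distribution on probability tables.

First, we characterize exactly when one decision rule produces larger causal disparities than another, in convex order, in every population. Thresholding a probit score at its average rate, or a logistic score at $1/2$, always does. Second, we find the best possible root-mean-square amplification factor for every diagram. Each automated decision has a local factor $1/\rho$, these factors multiply along causal paths, and the guarantee is the smallest such product. Third, we show that amplification is typical when the features have high effective rank and the inherited disparity is not negligible. In this limit, one thresholding step amplifies with probability at least $1-\arcsin(\rho)/\pi$, which is sharp, and $L$ steps amplify exponentially in $L$ except with exponentially small probability. Finally, every score-based rule that preserves the average rate and is more accurate than sampling from the score amplifies in some population.

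## 1 Introduction

Admissions, hiring, lending and medical triage are increasingly delegated to systems that estimate a probability and compare it with a threshold. Such a system is often trained on the decisions that it replaces. One might therefore expect it to reproduce the existing disparities between groups and to add none of its own.

Plečko and Bareinboim [1] showed that this expectation is mistaken. For a score $S$ and a decision $\widehat Y=\mathbf 1(S\ge t)$, they introduced the *margin complement* $M=\widehat Y-S$. They split each direct, indirect and spurious effect on $\widehat Y$ into a part inherited from the outcome $Y$ and a part due to $M$. Their notion of *weak business necessity* permits the first part and forbids the second.

This decomposition says nothing about the sign or the size of the second part. It leaves open whether thresholding has a systematic tendency to amplify, how strong that tendency is, and what happens when a person passes through several automated decisions. These are the questions we answer. An example shows what kind of answer is possible.

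**Example 1 (Hiring).** As in [1], a firm hires an applicant from group $x$ with probability $p_x$, and the automated system hires exactly when $p_x\ge 1/2$. For the probabilities $(0.49,0.51)$, the gap grows from $0.02$ to $1$. For $(0.6,0.9)$, it falls from $0.3$ to $0$. Amplification therefore cannot hold for every mechanism.

Now draw the two probabilities independently and uniformly. The mean absolute gap rises from $1/3$ to $1/2$, and the mean squared gap rises from $1/6$ to $1/2$. $\square$

We show that this increase persists for every distribution of confounders and mediators and for every causal diagram. Our contributions are as follows.

1. We characterize all pairs of decision rules for which one has larger causal disparities than the other, in convex order, in every population (Thm. 1).
2. We determine the optimal root-mean-square amplification factor for every diagram and effect. It is given by a shortest path (Thm. 2).
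3. For high-dimensional features, we give a sharp bound on the probability that one thresholding step fails to amplify. We also prove that amplification compounds with high probability in every diagram (Thm. 3).
4. We derive a lower bound on the margin complement's contribution, and the accuracy cost of never amplifying (Cors. 1 and 2).

Our work builds on the causal decompositions in [1, 2]. The observation that selecting on an imperfect test can exaggerate differences in success rates goes back to Thorndike [3]. Moon, Tamura and Guha [4] recently derived a tail formula for the ratio of selection rates of two shifted Gaussian groups. Leino et al. [5] showed that a Bayes classifier can over-predict the more frequent class, and Dong et al. [6] bounded this excess by the mean absolute error of the score. Amplification has also been studied empirically [7], in ridge regression [8], and under retraining [9], and Bower et al. [10] studied how fairness guarantees compose across stages. To our knowledge, no earlier result gives a lower bound on amplification for arbitrary populations and causal diagrams.

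Several of our tools are classical. For one decision, the inequality in Thm. 2 is a relative of Nesterov's arcsine inequality [11]. Thm. 1 has the form of Blackwell's comparison theorem [12], and its converse adapts the scaling argument behind the Sarmanov–Bratoeva theorem [13]. The proof of Thm. 3 combines Chatterjee's second-order Poincaré inequality [14] with contraction estimates in the spirit of the fourth moment theorem [15].

### 1.1 Preliminaries

We work with acyclic structural causal models [16] with diagram $\mathcal G$. Exogenous variables are independent, and two mechanisms may share one only if their nodes are joined by a bidirected edge. A mechanism may ignore some of its parents. The protected attribute $X$ takes the values $x_0,x_1$, each with positive probability. The outcome $Y$ takes values in $\{0,1\}$.

Let $a$ assign a value $a_j\in\{x_0,x_1\}$ to each child $j$ of $X$. We write $Y_a$ for the outcome when each child $j$ receives $a_j$ in place of $X$. An *effect* is a contrast

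$$\Delta=P(Y_a=1\mid X=x)-P(Y_b=1\mid X=x').\tag{1}$$

The Standard Fairness Model (SFM) used in [1] has confounders $Z$, mediators $W$, and an outcome with parents $X,Z,W$. Its total variation measure and its $x$-specific direct, indirect and spurious effects all have the form (1).

Let $G$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Let $H_k$ be the monic Hermite polynomials, and put $h_k=H_k/\sqrt{k!}$. For bounded $g$ and $r\in[-1,1]$, define

$$c_k(g)=\mathbb E[g(G)h_k(G)],\qquad T_rg(z)=\mathbb E\,g\big(rz+\sqrt{1-r^2}\,G\big).$$

For a standard Gaussian vector $\theta$ and unit vectors $e,e'$, we have the standard identities [17]

$$c_k(T_rg)=r^kc_k(g),\qquad \mathbb E\big[h_k(\langle\theta,e\rangle)\,h_l(\langle\theta,e'\rangle)\big]=\mathbf 1(k=l)\,\langle e,e'\rangle^k.\tag{2}$$

We write $\|A\|=(\mathbb EA^2)^{1/2}$, and $|\cdot|$ for the Euclidean norm of a vector or tensor. The *convex order* $B\le_{cx}A$ means that $\mathbb E\psi(B)\le\mathbb E\psi(A)$ for every convex $\psi$.

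## 2 The Amplification Law

We first specify which mechanisms are drawn at random.

**Definition 1 (Pipeline).** Mark binary *decision nodes* $D_1,\dots,D_n\ne X$ in $\mathcal G$. No decision is an ancestor of $X$ or touches a bidirected edge. The outcome $Y$ may be a decision. Besides its parents, $D_i$ reads a *case file* $Z_i$, which is an independent observed variable that no other node reads and that may be constant. The mechanism of $D_i$ is

$$D_i\leftarrow\mathbf 1\Big(U_i<g_i\big(\langle\theta_i,\,e_i(\mathrm{pa}(D_i),Z_i)\rangle\big)\Big),\qquad U_i\sim\mathrm{Unif}[0,1].\tag{3}$$

Its ingredients are the following.

- The *feature map* $e_i$ is any measurable map into the unit sphere of some $\mathbb R^{d_i}$.
- The *weights* $\theta_i$ are independent standard Gaussian vectors, drawn once for the whole population.
- The *rule* $g_i:\mathbb R\to[0,1]$ is measurable and has *rate* $p_i=c_0(g_i)\in(0,1)$.

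A *pipeline on* $\mathcal G$ is any choice of feature maps, case files, exogenous distributions and mechanisms of the other nodes.

We use $P$ for probabilities over individuals, and $\mathbb P,\mathbb E$ for the draw of the weights. Under rules $g=(g_1,\dots,g_n)$, an effect is a random variable $\Delta^g=\Delta^g(\theta)$.

The definition covers regression with independent $N(0,\sigma^2)$ coefficients on one-hot or $\pm1$ covariates, with any interactions. It covers every centered, constant-variance Gaussian process on a finite input space. If distinct inputs have orthogonal features and $g_i=\Phi$, it gives the uniform distribution on the conditional probability table of $D_i$.

The $L_2$-optimal score for $D_i$ is $S_i=g_i(\langle\theta_i,e_i\rangle)$. To *automate* the decision is to replace $g_i$ by the threshold rule $\mathbf 1_\tau(z)=\mathbf 1(z\ge\tau)$ of the same rate. If $g_i$ is strictly increasing, this is the decision $\mathbf 1(S_i\ge g_i(\tau))$. If also $g_i(-z)=1-g_i(z)$, it is the optimal 0/1 predictor $\mathbf 1(S_i\ge1/2)$ studied in [1].

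**Definition 2 (Smoothing and Attenuation).** A rule $g$ is a *smoothing* of a rule $f$ if

$$g=\int T_rf\,\mu(dr)\quad\text{almost everywhere}$$

for a probability measure $\mu$ on $[-1,1]$. The smoothing is *positive* if $\mu$ is supported on $[0,1]$. The *attenuation* $\rho(g,f)$ is the infimum of all $\rho\ge0$ such that $|c_k(g)|\le\rho\,|c_k(f)|$ for every $k\ge1$.

**Proposition 1 (Standard Links).** *Let $f=\mathbf 1_\tau$ have the same rate as $g$.*

- *(a) If $g(z)=\Phi(\alpha+\beta z)$ with $\beta>0$, then $g=T_\rho f$, where $\rho=\rho(g,f)=\beta/\sqrt{1+\beta^2}$.*
- *(b) If $g$ is the continuous distribution function of a centered normal scale mixture, then $g$ is a positive smoothing of $f$, and $\rho(g,f)=c_1(g)/c_1(f)\in(0,1)$. This includes the logistic, Laplace and Student links at any scale.*
- *(c) If $g$ is the distribution function of any symmetric density, then $\rho(g,f)\in(0,1)$.*

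In the probit case, $\rho^2$ is the share of the latent variance that the features explain. Our first theorem shows that smoothing is exactly the condition for universal amplification.

**Theorem 1 (Universal Amplification).** *For rules $g,f$ of the same rate, the following are equivalent.*

- *(a) The rule $g$ is a smoothing of $f$.*
- *(b) In every pipeline on every diagram, replacing $g$ by $f$ at a decision increases every finite vector of effects in convex order, whatever the rules at the other decisions.*
- *(c) In every pipeline on $X\to Y$ in which $Y$ is a decision, the direct effect satisfies $\Delta^g\le_{cx}\Delta^f$.*

For the links in Prop. 1(a,b), each additional automated decision thus weakly increases the expectation of every convex measure of disparity. Examples are $|\Delta|$, the excess of $|\Delta|$ over a legal tolerance, and the largest absolute effect across pathways.

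The proof gives an explanation. The noisy process behaves as if each individual were assigned to a random member of a panel of deterministic judges. Each judge's disparities have the same distribution as those of the automated system. The panel averages them, and automation removes this averaging.

The converse excludes some links. For $z>0$ and $r<1$ we have $T_r\mathbf 1_0(z)<1$, so the link given by a symmetric density of bounded support is not a smoothing of $\mathbf 1_0$. For this link the convex comparison fails in some population. The mean-square comparison below still applies, by Prop. 1(c).

The size of the amplification depends on the following paths.

**Definition 3 (Route).** The *entry nodes* of the effect (1) are the children $j$ of $X$ with $a_j\ne b_j$. If $x\ne x'$, they also include every node other than $X$ that is an ancestor of $X$, or that is joined by a bidirected edge to $X$ or to an ancestor of $X$. A *route* is a directed path, possibly of length zero, that leads from an entry node to $Y$ and avoids $X$.

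**Theorem 2 (Shortest-Route Law).** *Fix a diagram and an effect that has a route. For each $i$, let $g_i,f_i$ be rules of the same rate with $\rho_i=\rho(g_i,f_i)\in(0,1]$. Put*

$$\kappa=\min_{\text{routes}}\ \prod_{D_i\text{ on the route}}\frac1{\rho_i}.$$

*Then every pipeline on the diagram satisfies*

$$\|\Delta^f\|\ge\kappa\,\|\Delta^g\|,\tag{4}$$

*and no larger constant has this property. If each $g_i$ is a positive smoothing of $f_i$, then also*

$$\mathbb E\big[(\Delta^f-\Delta^g)\,\Delta^g\big]\ge(\kappa-1)\,\|\Delta^g\|^2.\tag{5}$$

The number $\log\kappa$ is a shortest-path distance with node lengths $\log(1/\rho_i)$. An unchanged decision has length zero, so an unchanged human stage downstream does not reduce the guarantee. Inequality (5) says that the added disparity is aligned with the inherited one.

**Example 1 (continued).** Suppose that every route passes through an admission, an internship and a hiring decision. Each follows a probit link whose features explain a quarter of the latent variance, so that $\rho_i=1/2$. Automating all three multiplies the root-mean-square effect by at least $8$, in any population. If the effect also has a route that passes only through hiring, the best guarantee is $2$. $\square$

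## 3 Amplification in Typical Pipelines

An inequality between averages could be driven by rare mechanisms. Indeed, with two uniform probabilities in Ex. 1, thresholding erases the gap half of the time. We now show that amplification becomes the typical outcome when decisions depend on many features.

**Definition 4 (Effective Rank).** The *coin model* replaces each $D_i$ by an independent Bernoulli$(p_i)$ variable. In this model, let $Q_1$ be the law of $(Y,(D_i,e_i)_{i\le n})$ under the assignment $a$, given $X=x$. Define $Q_2$ from $(b,x')$ in the same way, and put $Q=(Q_1+Q_2)/2$. Let $\lambda\in(0,1]$ be the least number such that

$$\int\Big\langle z,\bigotimes_{i\in J}e_i\Big\rangle^2dQ\le\lambda^{|J|}\,|z|^2\tag{6}$$

for every nonempty $J\subseteq\{1,\dots,n\}$ and every tensor $z$. The *effective rank* is $1/\lambda$.

For one decision, $1/\lambda$ is the trace of the features' second-moment matrix divided by its largest eigenvalue. For several decisions, $\lambda\le\varepsilon$ whenever each $e_i$ has a second-moment matrix of norm at most $\varepsilon$ for every value of its parents. This follows from the independence of the case files.

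Let $L$ be the least number of decisions on a route. We show in Appendix B that $\|\Delta^g\|^2=O(\lambda^L)$ always holds. The next theorem assumes that the inherited effect has this full order. For a single decision $Y$ with $c_1(g)\neq0$, it suffices that the mean feature vectors under $Q_1$ and $Q_2$ differ by a fixed multiple of $\sqrt\lambda$.

**Theorem 3 (Typical Amplification).** *Fix a diagram and an effect with $1\le L<\infty$. Fix rules $g_i,f_i$ of equal rates and a number $\rho\in(0,1)$ with $\rho(g_i,f_i)\le\rho$ for all $i$. Consider any sequence of pipelines with*

$$\lambda\to0,\qquad\liminf\ \lambda^{-L}\|\Delta^g\|^2>0.\tag{7}$$

*(a) For $0<\eta\le3/2$,*

$$\limsup\ \mathbb P\big(|\Delta^f|\le e^{-\eta L}\rho^{-L}\,|\Delta^g|\big)\le e^{-\eta^2L/6}.$$

*(b) If $L=1$ and each $g_i$ is a positive smoothing of $f_i$, then for $0<u<1/\rho$,*

$$\limsup\ \mathbb P\big(|\Delta^f|\le u\,|\Delta^g|\big)\le\frac{\arcsin(u\rho)}{\pi}.$$

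*For every pair $(g,f)$ in Prop. 1(a,b) and every such $u$, the bound in (b) with $\rho=\rho(g,f)$ is best possible, already on $X\to Y$.*

At $\rho=1/2$, a single thresholding step therefore amplifies with limiting probability at least $5/6$. Part (a) concerns the ratio of the two disparities, both of which may become small as $L$ grows.

**Example 1 (extended).** Give each applicant one of $N$ equally likely case files, and draw the hiring probability for each group and file uniformly and independently. Then $\rho=1/\sqrt2$, $\lambda=1/(2N)$ and $\|\Delta^g\|^2=1/(6N)$. Thm. 3(b) gives amplification with limiting probability at least $3/4$. By the central limit theorem, the exact limit is $1-\arctan(\sqrt3/2)/\pi\approx0.773$.

Both conditions in (7) are needed. The probability is only $1/2$ when $N=1$. It is also $1/2$ if group membership matters for just one of the $N$ files. $\square$

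## 4 Consequences for Weak Business Necessity

We return to the SFM, with $Y$ as the only decision. Let CE denote the direct, indirect or spurious effect. Weak business necessity requires $\mathrm{CE}(m)=0$.

**Corollary 1 (Contribution of the Margin Complement).** *Let $g$ be a strictly increasing link from Prop. 1, let $\widehat Y=\mathbf 1(S\ge g(\tau))$, and let $\rho=\rho(g,\mathbf 1_\tau)$. In every pipeline on the SFM,*

$$\|\mathrm{CE}(m)\|\ge(1/\rho-1)\,\|\mathrm{CE}(y)\|.$$

*For the links in Prop. 1(a,b), also $\mathbb E[\mathrm{CE}(m)\,\mathrm{CE}(y)]\ge(1/\rho-1)\|\mathrm{CE}(y)\|^2$.*

When $\rho\le1/2$, the disparity created by thresholding is thus at least as large in mean square as the inherited disparity.

Drawing the decision with probability $S$ introduces no disparity. One may ask whether a more accurate rule can also avoid amplification. Averaged over the weights, the probability that a decision drawn from $f$ disagrees with the label is

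$$\mathrm{err}(f)=\mathbb E\big[f(G)(1-g(G))+g(G)(1-f(G))\big].$$

**Corollary 2 (Cost of Never Amplifying).** *Let $f,g$ have the same rate, and suppose that $\mathrm{err}(f)<\mathrm{err}(g)$. Then*

$$\gamma=\frac{\mathrm{Cov}(f(G),g(G))}{\mathrm{Var}\,g(G)}>1.$$

*For every $\gamma'\in(1,\gamma)$ and every $L\geq1$, some pipeline on $X\to D_1\to\dots\to D_L=Y$ satisfies $\|\Delta^f\|\ge(\gamma')^L\|\Delta^g\|>0$.*

A rule that keeps the rate, improves on sampling and avoids amplification must therefore be tailored to the population, or use more than the score.

## 5 Conclusion

We characterized when replacing a noisy decision by another rule amplifies causal disparities in every population. We determined the optimal factor for every diagram, and showed that amplification is typical in high dimension. These results offer an explanation for the pattern observed in [1]. They also show that modest amplification at each stage can produce large amplification overall.

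The results concern an ensemble of mechanisms, and they do not replace the audit of a particular system. They assume that the weights are centered and independent across decisions. The two normalizations cannot simply be dropped. Without equal rates, a threshold could remove all disparity by rejecting everyone. Without equal feature norms, groups with features $e$ and $2e$ would have different scores and identical decisions under $\mathbf 1_0$. Pipelines in which several institutions share one model remain open.

# Technical Appendices

## A Proofs of Key Theorems

Fix a pipeline, an effect and the rates $p_i$. With $Q_1,Q_2,Q$ as in Def. 4, define

$$w=Y\,\frac{d(Q_1-Q_2)}{dQ},\qquad\chi_i=\frac{D_i-p_i}{p_i(1-p_i)},\qquad w_J=w\prod_{i\in J}\chi_i.$$

Since $|w|\le2$, each $w_J$ is bounded by a constant that depends only on the rates. For $\mathbf k\in\{0,1,\dots\}^n$ with support $J=J(\mathbf k)$, put

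$$c_{\mathbf k}(g)=\prod_{i\in J}c_{k_i}(g_i),\qquad\Psi_{\mathbf k}=\int w_J\prod_{i\in J}h_{k_i}(\langle\theta_i,e_i\rangle)\,dQ.$$

The variables $\Psi_{\mathbf k}$ depend on the rules only through their rates.

**Lemma 1 (Expansion).** *For all rules with rates $p_i$,*

$$\Delta^g=\int w\prod_{i=1}^n\Big(1+\chi_i\big(g_i(\langle\theta_i,e_i\rangle)-p_i\big)\Big)\,dQ=\sum_{\mathbf k}c_{\mathbf k}(g)\,\Psi_{\mathbf k},\tag{8}$$

*where the series is orthogonal in $L^2$. Moreover, $\Psi_{\mathbf k}=0$ unless $J(\mathbf k)$ contains all the decisions of some route.*

*Proof.* Fix the weights, the case files, and all exogenous variables other than the $U_i$. This determines $X$. Under the assignment $a$, a vector $d\in\{0,1\}^n$ of decision values then determines $Y$ and all the features. By (3), the probability that the decisions equal $d$ is $\prod_iS_i^{d_i}(1-S_i)^{1-d_i}$, with the scores evaluated at these features. Its ratio to the probability of $d$ in the coin model is the product in (8). Applying this to $(a,x)$ and $(b,x')$ gives the first equality.

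For fixed features, the variables $\langle\theta_i,e_i\rangle$ are independent standard normals. The Hermite expansion of the product therefore converges in $L^2$, uniformly over the point of integration, and can be integrated term by term. Orthogonality follows from (2).

Now suppose that every route has a decision outside $J=J(\mathbf k)$. Give each decision outside $J$ the constant rule $p_i$, making it a coin. Let $\mathcal N$ be the set of nodes from which $Y$ is reached by a directed path that contains neither $X$ nor a coin. Then $Y_a$ is a function of the coins, the exogenous variables and case files of $\mathcal N$, and the values $a_j$ with $j\in\mathcal N$.

The set $\mathcal N$ contains no entry node, so $Y_a=Y_b$. If $x\ne x'$, the exogenous variables just listed are also disjoint from those that determine $X$. Hence $\Delta^g=0$, whatever the rules on $J$.

We can choose rules on $J$ with $c_{\mathbf k}(g)\ne0$ by adding to $p_i$ a small multiple of the centered sign of $h_{k_i}$. Orthogonality then gives $\Psi_{\mathbf k}=0$. $\square$

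The next lemma supplies all of our extremal examples.

**Lemma 2 (Realization).** *Let $\beta_1,\dots,\beta_K$ be real numbers, not all zero, and let $\varepsilon>0$. There are a pipeline on $X\to Y$ with decision $Y$, a number $s>0$, and a coordinate $G$ of its weight vector, such that the direct effect satisfies*

$$\Big\|s\Delta^g-\sum_{k=1}^K\beta_k\,c_k(g)\,h_k(G)\Big\|\le\varepsilon\qquad\text{for every rule }g.$$

*Proof.* Let $0<\delta<1/K$. Inverting a Vandermonde matrix gives a signed measure $\nu$ on $\{0,\delta,\dots,K\delta\}$ with total mass zero and $\int r^k\,d\nu=\beta_k$ for $1\le k\le K$. Its total variation is $O(\delta^{-K})$, so its moments of order $k>K$ are $O(\delta)$ uniformly in $k$. By (2) and $\sum_kc_k(g)^2\le1$,

$$\Big\|\int T_rg(G)\,\nu(dr)-\sum_{k=1}^K\beta_kc_k(g)h_k(G)\Big\|=O(\delta).$$

Write $\nu=s(\nu_{x_1}-\nu_{x_0})$ with probability measures $\nu_{x_0},\nu_{x_1}$. Let the case file consist of independent variables $R_{x_0}\sim\nu_{x_0}$, $R_{x_1}\sim\nu_{x_1}$ and $I\sim\mathrm{Unif}\{1,\dots,N\}$. For an orthonormal basis $o_0,\dots,o_N$, use the features

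$$e(x,Z)=R_x\,o_0+\sqrt{1-R_x^2}\;o_I.$$

Writing $\theta=(G,G_1,\dots,G_N)$, we obtain

$$s\Delta^g=\int\frac1N\sum_{j=1}^Ng\big(rG+\sqrt{1-r^2}\,G_j\big)\,\nu(dr).$$

Given $G$, the average has mean $T_rg(G)$ and variance at most $1/N$. Choose $\delta$ small and then $N$ large. $\square$

**Proof of Prop. 1.** For $|r|<1$ we have $T_r\mathbf 1_\tau(z)=\Phi\big((rz-\tau)/\sqrt{1-r^2}\big)$.

In (a), take $r=\beta/\sqrt{1+\beta^2}$ and $\tau=-\alpha/\sqrt{1+\beta^2}$. In (b), write $g(z)=\mathbb E\,\Phi(z/\Sigma)$ with $\Sigma>0$. Take $\tau=0$, and let $\mu$ be the law of $(1+\Sigma^2)^{-1/2}$. The listed links are normal scale mixtures by [18]. In both cases $\mu$ is concentrated on $(0,1)$, and $c_k(g)=m_kc_k(f)$ with $m_k=\int r^kd\mu$ decreasing to zero. Since $c_1(f)=\varphi(\tau)>0$, the attenuation is $m_1$.

In (c), $\tau=0$ and $g=\mathbb E\mathbf 1_V$ for a symmetric variable $V$ with a density. Let $\phi_V$ be its characteristic function. Integration by parts gives $c_k(\mathbf 1_v)=\varphi(v)H_{k-1}(v)/\sqrt{k!}$. Thus $c_k(g)=c_k(f)=0$ for even $k\ge2$. For odd indices, use

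$$\varphi(v)H_{2j}(v)=\varphi^{(2j)}(v)=(-1)^j(2\pi)^{-1/2}\,\mathbb E[G^{2j}\cos(vG)]$$

to obtain

$$\frac{c_{2j+1}(g)}{c_{2j+1}(f)}=\frac{\mathbb E[G^{2j}\phi_V(G)]}{\mathbb E[G^{2j}]}.$$

Each ratio has modulus less than one, because $|\phi_V|<1$ away from zero. The normal law tilted by $G^{2j}$ escapes to infinity, so the ratios tend to zero by the Riemann–Lebesgue lemma. Hence $\rho(g,f)<1$. It is positive because $c_1(g)=\mathbb E\varphi(V)>0$. $\square$

**Proof of Thm. 1.** *(a) implies (b).* Let $D_i$ be the decision whose rule is replaced. Draw $R\sim\mu$ and a standard Gaussian vector $\zeta$, independently of each other and of $\theta$. Obtain $\theta'$ from $\theta$ by setting

$$\theta_i'=R\,\theta_i+\sqrt{1-R^2}\,\zeta.$$

Then $\theta'$ has the same law as $\theta$. For every unit vector $e$, almost surely $\mathbb E[f(\langle\theta_i',e\rangle)\mid\theta]=g(\langle\theta_i,e\rangle)$. The integral in (8) is affine in the function $e\mapsto g(\langle\theta_i,e\rangle)$. Therefore every effect satisfies

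$$\Delta^g(\theta)=\mathbb E\big[\Delta^f(\theta')\mid\theta\big].$$

The coupling is the same for all effects, so Jensen's inequality gives (b).

*(b) implies (c)* as a special case.

*(c) implies (a).* The function $(\cdot-t)_+$ is convex and Lipschitz. Lemma 2 therefore gives, for all finitely supported $(\beta_k)_{k\ge1}$ and all real $t$,

$$\mathbb E\Big(\sum_k\beta_kc_k(g)h_k(G)-t\Big)_+\le\mathbb E\Big(\sum_k\beta_kc_k(f)h_k(G)-t\Big)_+.\tag{9}$$

Taking one term and $t=0$ shows that $c_k(f)=0$ implies $c_k(g)=0$. Let $\mathcal I=\{k\ge1:c_k(f)\ne0\}$, and put $m_k=c_k(g)/c_k(f)$ for $k\in\mathcal I$. For a polynomial $q(r)=\sum_{k\in\mathcal I}\alpha_kr^k$, define $q^*(r)=\sum_k\alpha_km_kr^k$. We claim that

$$q^*(1)\le\max_{[-1,1]}q.\tag{10}$$

Suppose not. Then there are $t$ and $\eta>0$ such that $q\le t-\eta$ on $[-1-\eta,1+\eta]$ and $q^*\ge t+2\eta$ on $[1-\eta,1]$. For $R\ge1$ put

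$$q_R(z)=\sum_k\alpha_kR^{-k}H_k(z),\qquad q_R^*(z)=\sum_k\alpha_km_kR^{-k}H_k(z).$$

Since $H_k$ is monic, $q_R(Rr)\to q(r)$ and $q_R^*(Rr)\to q^*(r)$ uniformly on compact sets as $R\to\infty$. For large $R$ it follows that

$$\mathbb E\big(q_R^*(G)-t\big)_+\ge\eta\,\mathbb P(R-1\le G\le R)\ge\eta\,\varphi(R).$$

For large $R$ we also have $q_R(z)\le t$ whenever $|z|\le(1+\eta)R$. With $C$ independent of $R$, this gives

$$\mathbb E\big(q_R(G)-t\big)_+\le C\,\mathbb E\big[(1+|G|)^{\deg q}\,\mathbf 1(|G|>(1+\eta)R)\big]=o(\varphi(R)).$$

These two bounds contradict (9), which proves (10).

By the Hahn–Banach theorem, the linear functional $q\mapsto q^*(1)$ extends to $C[-1,1]$ while remaining bounded above by the maximum. The extension lies between the minimum and the maximum, so it is integration against a probability measure $\mu$. Hence $c_k(g)=c_k(f)\int r^kd\mu$ for $k\in\mathcal I$. The same identity holds trivially for the other $k\ge1$, and for $k=0$ because the rates agree. By (2), $g=\int T_rf\,\mu(dr)$ almost everywhere. $\square$

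**Proof of Thm. 2.** If $\Psi_{\mathbf k}\ne0$, then $J(\mathbf k)$ contains the decisions of a route. Since every $\rho_i\le1$, we can write

$$c_{\mathbf k}(g)=m_{\mathbf k}\,c_{\mathbf k}(f),\qquad|m_{\mathbf k}|\le\prod_{i\in J(\mathbf k)}\rho_i\le\frac1\kappa.$$

Orthogonality in (8) gives (4). For positive smoothings we may take $m_{\mathbf k}\ge0$. Then $c_{\mathbf k}(f)c_{\mathbf k}(g)\ge\kappa\,c_{\mathbf k}(g)^2$, which gives (5).

For optimality, take a route that attains $\kappa$. We first arrange that the route receives a bit that takes one value under $(a,x)$ and the other value under $(b,x')$.

- If the entry node is a child $j$ of $X$ with $a_j\ne b_j$, the bit is the value fed to $j$. We let $X$ be an independent fair coin.
- Otherwise $x\ne x'$, and the entry node is linked to $X$ by a directed path, possibly preceded by a bidirected edge. We let all nodes of this link copy one fair coin, which is the bit. The link contains no decision, and it can meet the route only before the route's first decision.

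Let each remaining non-decision node of the route copy its input bit. Let each decision on the route read only its input bit and its case file. No node of the route reads anything else. The route is then a two-state Markov chain, and

$$\Delta^g=\pm\prod_{D_i\text{ on the route}}\delta_i^g,\tag{11}$$

where $\delta_i^g$ is the difference between the acceptance probabilities of $D_i$ at its two inputs. The factors depend on independent weights, so their $L^2$ norms multiply. The same holds for $f$.

Let $0<\varepsilon<1/2$. For each decision on the route, choose $k$ with $|c_k(g_i)|\ge(1-\varepsilon)\rho_i|c_k(f_i)|>0$. Lemma 2, with this single index, provides a case file and features for which

$$\|\delta_i^g\|\ge(1-2\varepsilon)\,\rho_i\,\|\delta_i^f\|>0.$$

As $\varepsilon\to0$, the ratio $\|\Delta^f\|/\|\Delta^g\|$ tends to $\kappa$. $\square$

**Proof of Cor. 1.** We have $\mathrm{CE}(y)=\Delta^g$ and $\mathrm{CE}(\widehat y)=\Delta^f$ with $f=\mathbf 1_\tau$. In the SFM, the effects on the $L_2$-optimal score equal those on $Y$ [1, Thm. 2]. Hence $\mathrm{CE}(m)=\Delta^f-\Delta^g$. Every route contains the single decision $Y$, so $\kappa=1/\rho$. The first claim follows from (4) and the triangle inequality, and the second is (5). $\square$

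**Proof of Cor. 2.** If $p$ is the common rate, then $\mathrm{err}(f)=2p(1-p)-2\,\mathrm{Cov}(f(G),g(G))$. The hypothesis therefore implies that $g$ is nonconstant and $\gamma>1$.

Moreover, $\gamma$ is the average of the ratios $c_k(f)/c_k(g)$ over those $k\ge1$ with $c_k(g)\ne0$, with weights proportional to $c_k(g)^2$. One of these ratios is thus at least $\gamma$. Apply Lemma 2 with that index at each decision of the chain, and use (11). $\square$

## B Proofs Related to Typical Pipelines

In this appendix, constants may depend on the diagram and the rules, but not on the pipeline. We use three published results.

- **Diagram formula** [17, Thm. 3.12]. For jointly Gaussian standard normal variables $G_v$, the expectation $\mathbb E\prod_vH_{k_v}(G_v)$ is a sum over pairings of half-edges. Vertex $v$ has $k_v$ half-edges, and loops are excluded. Each pairing contributes the product of $\mathbb E[G_vG_{v'}]$ over its edges $vv'$.
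- **Second-order Poincaré inequality** [14, Thm. 2.2]. Let $F$ be a polynomial in a standard Gaussian vector, with mean zero and variance $\sigma^2>0$. Its total variation distance from $N(0,\sigma^2)$ is at most $2\sqrt5\,\sigma^{-2}(\mathbb E|\nabla F|^4)^{1/4}(\mathbb E\|\nabla^2F\|_{op}^4)^{1/4}$.
- **Anti-concentration** [19, Thm. 8]. A nonzero polynomial $F$ of degree at most $L$ in Gaussian variables satisfies $\mathbb P(|F|\le\varepsilon\|F\|)\le CL\varepsilon^{1/L}$, with an absolute constant $C$. In particular, $\log|F|$ is integrable.

**Lemma 3 (Network Bound).** *Take a loopless multigraph on the vertices $1,\dots,m$, with edges colored by decisions. Let $J_v^-$ and $J_v^+$ be the sets of colors of the edges that join $v$ to smaller and to larger vertices. For measurable functions $|\psi_v|\le1$,*

$$\Bigg|\int\prod_v\psi_v(\omega_v)\prod_{\text{edges }vv'\text{ of color }i}\big\langle e_i(\omega_v),e_i(\omega_{v'})\big\rangle\,dQ^{\otimes m}\Bigg|\le\lambda^{\frac12\sum_v(|J_v^-|+|J_v^+|)}.$$

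*Proof.* Let $E_v^-(\omega)$ be the tensor product of one feature vector of the appropriate color for each edge from $v$ to a smaller vertex. Define $E_v^+$ similarly. An empty product is the scalar $1$.

Up to the order of its factors, $E_v^\pm=\big(\bigotimes_{i\in J_v^\pm}e_i\big)\otimes E'$, where $E'(\omega)$ is a unit tensor. Split a tensor $z$ into slices $z_j$ along the coordinates of $E'$. The Cauchy–Schwarz inequality and (6) give

$$\int\langle z,E_v^\pm\rangle^2dQ\le\sum_j\int\Big\langle z_j,\bigotimes_{i\in J_v^\pm}e_i\Big\rangle^2dQ\le\lambda^{|J_v^\pm|}|z|^2.$$

By Cauchy–Schwarz again, the operator $O_v=\int\psi_v\,E_v^+(E_v^-)^\top dQ$ has norm at most $\lambda^{(|J_v^-|+|J_v^+|)/2}$.

Expand each inner product in coordinates. The integral in the lemma is then the composition of $O_1,\dots,O_m$, applied in this order, with $O_v$ tensored with the identity on the edges that join a vertex below $v$ to a vertex above $v$. Tensoring with an identity preserves the operator norm. The product of the bounds on the $O_v$ therefore bounds the integral. $\square$

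By (2), $\|\Psi_{\mathbf k}\|^2$ is a bounded multiple of such an integral with two vertices. Thus

$$\|\Psi_{\mathbf k}\|^2\le C\lambda^{|J(\mathbf k)|}\quad\text{uniformly in }\mathbf k.\tag{12}$$

Since $\sum_{\mathbf k}c_{\mathbf k}(g)^2\le2^n$, Lemma 1 gives $\|\Delta^g\|^2=O(\lambda^L)$, as stated in Sec. 3.

Call a route *minimal* if it has exactly $L$ decisions. Let $\mathcal K_K$ be the set of $\mathbf k$ with all entries at most $K$ whose support is the set of decisions of a minimal route. Let $\xi_{i,k}$ be independent standard Gaussian vectors in $(\mathbb R^{d_i})^{\otimes k}$. Define $\widetilde\Psi_{\mathbf k}$ from $\Psi_{\mathbf k}$ by the replacements

$$h_k(\langle\theta_i,e_i\rangle)\ \longrightarrow\ \langle\xi_{i,k},e_i^{\otimes k}\rangle.\tag{13}$$

By (2), the two sides of (13) have the same means and covariances, jointly in $k\ge1$ and $e_i$. Hence the $\widetilde\Psi_{\mathbf k}$ are orthogonal, and $\|\widetilde\Psi_{\mathbf k}\|=\|\Psi_{\mathbf k}\|$.

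**Lemma 4 (Gaussian Replacement).** *Let $\Lambda=\lambda^{-L/2}\sum_{\mathbf k\in\mathcal K_K}t_{\mathbf k}\Psi_{\mathbf k}$ with $|t_{\mathbf k}|\le K$. Define $\widetilde\Lambda$ from the $\widetilde\Psi_{\mathbf k}$ in the same way. Then*

$$\big|\mathbb Ee^{\mathrm i\Lambda}-\mathbb Ee^{\mathrm i\widetilde\Lambda}\big|\le C_K\lambda^{1/12}.$$

*Proof.* We make the replacement (13) for one decision $i$ at a time. Condition on the random variables of all other decisions, whether already replaced or not, and write $\mathbb E_i$ for the conditional expectation. The current sum is a constant plus a centered polynomial $F(\theta_i)$ of some variance $\sigma^2$. The replacement turns $F$ into an $N(0,\sigma^2)$ variable.

Put $\alpha^4=\mathbb E_i|\nabla F|^4$ and $\beta^4=\mathbb E_i\operatorname{tr}[(\nabla^2F)^4]$. By the second-order Poincaré inequality and the bound $|e^{\mathrm iz}-1|\le|z|$, the conditional characteristic function changes by at most

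$$\min\big(4\sqrt5\,\alpha\beta/\sigma^2,\ 2\sigma\big)\le C(\alpha\beta)^{1/3}.$$

It does not change at all if $\sigma=0$. By Hölder's inequality, it now suffices to show that $\mathbb E\alpha^4\le C_K$ and $\mathbb E\beta^4\le C_K\lambda$.

Differentiate under the integral sign, using $h_k'=\sqrt k\,h_{k-1}$. Both $|\nabla F|^4$ and $\operatorname{tr}[(\nabla^2F)^4]$ become $\lambda^{-2L}$ times a sum of integrals over four points $\omega_1,\dots,\omega_4$. Each point carries an index $\mathbf k\in\mathcal K_K$ whose support contains $i$. The gradient contributes the edges $12$ and $34$ of color $i$. The Hessian contributes the cycle $12,23,34,41$ of color $i$.

Now take expectations. The diagram formula applies to each decision separately, including those already replaced. It produces integrals of the form in Lemma 3, whose number and coefficients are bounded in terms of $K$.

In each integral, every vertex meets all $L$ colors of its support. It meets color $i$ through the edges listed above, and each other color because the corresponding factor has positive degree. Thus $\sum_v(|J_v^-|+|J_v^+|)\ge4L$, which gives $\mathbb E\alpha^4\le C_K$.

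In the Hessian case, color $i$ belongs to both $J_v^-$ and $J_v^+$ for $v=2,3$. The sum is then at least $4L+2$, which gives $\mathbb E\beta^4\le C_K\lambda$. $\square$

**Proof of Thm. 3.**

*Step 1: Reduction to multilinear forms.* Let $K\to\infty$ along the sequence so slowly that $C_K\lambda^{1/12}\to0$. Put

$$(A,B)=\lambda^{-L/2}(\Delta^f,\Delta^g),\qquad(\widetilde A,\widetilde B)=\lambda^{-L/2}\sum_{\mathbf k\in\mathcal K_K}\big(c_{\mathbf k}(f),c_{\mathbf k}(g)\big)\widetilde\Psi_{\mathbf k}.$$

By Lemma 1, a nonzero term of (8) outside $\mathcal K_K$ has either more than $L$ nonzero indices or an index above $K$. By (12) and square summability of the coefficients, these terms have total squared norm $o(\lambda^L)$.

Lemma 4 now shows that the difference between the characteristic functions of the two pairs tends to zero pointwise. Both pairs are bounded in $L^2$, so they are tight and have the same limits in law along subsequences. By (7), $\|\widetilde B\|$ is eventually bounded away from zero.

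*Step 2: The mean logarithmic ratio.* Suppose that a decision is the $l$-th on one minimal route and the $l'$-th on another, with $l<l'$. Joining the beginning of the first route to the end of the second would give a route with fewer than $L$ decisions. Hence each decision on a minimal route has a well-defined *layer* $l\in\{1,\dots,L\}$.

Collect the variables $\xi_{i,k}$ of layer $l$ into a block $\xi^{(l)}$. Then $\widetilde A$ and $\widetilde B$ are linear in each of these $L$ independent blocks. From now on, $\mathbb E_l$ denotes expectation over $\xi^{(l)}$ alone.

Let $A_l$ be the form that uses the coefficients of $f_i$ in layers up to $l$, and those of $g_i$ in later layers. Thus $A_0=\widetilde B$ and $A_L=\widetilde A$. View $A_{l-1}$ and $A_l$ as linear forms in $\xi^{(l)}$. Each coefficient of the former is the corresponding coefficient of the latter times a number of modulus at most $\rho$. Therefore

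$$\mathbb E_lA_{l-1}^2\le\rho^2\,\mathbb E_lA_l^2.$$

In particular, all the $A_l$ are nonzero polynomials. A centered Gaussian variable of standard deviation $\sigma$ has mean log-modulus $\log\sigma+\mathbb E\log|G|$. It follows that $\mathbb E\log|A_{l-1}|\le\log\rho+\mathbb E\log|A_l|$. Summing over $l$, we find that $\ell=\log|\widetilde B/\widetilde A|$ satisfies

$$\mathbb E\ell\le L\log\rho.\tag{14}$$

*Step 3: Concentration.* Given all blocks except $\xi^{(l)}$, the pair $(\widetilde A,\widetilde B)$ is centered Gaussian, with almost surely positive variances. Hence $e^{\ell-\mathbb E_l\ell}$ is the modulus of a ratio of two standard normals with some correlation $\cos\vartheta$, where $\vartheta\in[0,\pi]$.

If $\vartheta\in\{0,\pi\}$, this modulus is one. Otherwise the ratio is Cauchy with location $\cos\vartheta$ and scale $\sin\vartheta$, so its density is the Poisson kernel of the upper half-plane at $e^{\mathrm i\vartheta}$.

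For $0<s<1$, the harmonic function $\operatorname{Re}[(-\mathrm iz)^s]$ has sublinear growth and boundary values $|z|^s\cos(\pi s/2)$. Its value at $e^{\mathrm i\vartheta}$ is at most one. The Poisson formula therefore gives

$$\mathbb E_l\,e^{s(\ell-\mathbb E_l\ell)}\le\frac1{\cos(\pi s/2)}.$$

The Doob martingale of $\ell$ has increments $\mathbb E[\ell-\mathbb E_l\ell\mid\xi^{(1)},\dots,\xi^{(l)}]$. By Jensen's inequality, each increment satisfies the same exponential moment bound given the earlier blocks. Multiplying these bounds, and using (14) and Markov's inequality, we obtain

$$\mathbb P\big(|\widetilde A|\le u|\widetilde B|\big)\le u^s\,\mathbb Ee^{s\ell}\le\frac{(u\rho^L)^s}{\cos^L(\pi s/2)}.\tag{15}$$

The function $-s^{-2}\log\cos(\pi s/2)$ is increasing, and equals $2\log2<3/2$ at $s=1/2$. For $s=\eta/3$ and $u=e^{-\eta L}\rho^{-L}$, the right side of (15) is thus at most $e^{-s\eta L+3s^2L/2}=e^{-\eta^2L/6}$.

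*Step 4: One layer.* Under the assumptions of (b), the pair $(\widetilde A,\widetilde B)$ is centered Gaussian. As in the proof of (5), $\mathbb E[\widetilde A\widetilde B]\ge\rho^{-1}\mathbb E\widetilde B^2$. Hence $\widetilde A/\widetilde B$ is Cauchy with location $m\ge1/\rho$ and some scale $\varsigma\ge0$. For $u<1/\rho$,

$$\mathbb P\big(|\widetilde A|\le u|\widetilde B|\big)=\frac1\pi\arctan\frac{2u\varsigma}{\varsigma^2+m^2-u^2}\le\frac1\pi\arctan\frac u{\sqrt{m^2-u^2}}\le\frac{\arcsin(u\rho)}\pi.\tag{16}$$

Equality holds when $m=1/\rho$ and $\varsigma^2=m^2-u^2$.

*Step 5: Return to the pipeline.* Pass to a subsequence that attains the limit superior in the theorem, and along which both pairs converge in law to $(A_\infty,B_\infty)$. Anti-concentration for $\widetilde B$ shows that $B_\infty\ne0$ almost surely. For every $u'>u$, the portmanteau theorem gives

$$\begin{aligned}\limsup\mathbb P\big(|A|\le u|B|\big)&\le\mathbb P\big(|A_\infty|\le u|B_\infty|\big)\le\mathbb P\big(|A_\infty|<u'|B_\infty|\big)\\&\le\liminf\mathbb P\big(|\widetilde A|<u'|\widetilde B|\big).\end{aligned}$$

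The bounds (15) and (16) are continuous in $u$. Letting $u'\downarrow u$ proves the inequalities in (a) and (b).

*Step 6: Sharpness in (b).* For a pair in Prop. 1(a,b), we have $c_k(g)=m_kc_k(f)$ with $m_1=\rho$ and $m_k\to0$. Since $f$ is not a polynomial, $c_k(f)\ne0$ for arbitrarily large $k$. Put $\upsilon=\sqrt{1-u^2\rho^2}$, and apply Lemma 2 with $\beta_1=1/c_1(f)$, $\beta_k=\upsilon/c_k(f)$ and all other coefficients zero.

For large $k$, this gives a pipeline on $X\to Y$ in which the centered pair $s(\Delta^f,\Delta^g)$ has covariance arbitrarily close to that of

$$(G_1+\upsilon G_2,\ \rho\,G_1),$$

where $G_1,G_2$ are independent standard normals. This Gaussian pair attains equality in (16).

Finally, add an independent uniform label in $\{1,\dots,N\}$ to the case file, and place the features for different labels in orthogonal subspaces. Then $\lambda\le1/N$, and the new pair of effects is the average of $N$ independent copies of the old pair. Hence (7) holds as $N\to\infty$. By the central limit theorem, the probability in (b) converges to its value for a Gaussian pair with the chosen covariance. This value can be made arbitrarily close to $\arcsin(u\rho)/\pi$. $\square$
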